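# Panning for Gold in the Crowd: Learning Linear Rewards in Polynomial Time from Two Comparisons per Monotone Worker

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are trained on pairwise comparisons from crowdworkers, some of whom guess or answer backwards. The usual remedy is to fit worker reliabilities along with the reward, which leads to a non-concave likelihood. We show that the reward can be learned in polynomial time, without gold-standard data, from two comparisons per worker. We assume that the reward is linear in $d$ features and that questions are drawn independently from a common distribution. Each worker responds through an unknown monotone function of the reward gap, which may be increasing, decreasing or constant. For every distribution on $b$-bit features and every mix of such workers, our algorithm runs in time $\mathrm{poly}(d,b,1/\epsilon)$. It returns a linear reward whose competency-weighted ordering error is at most $\epsilon$, up to an unidentifiable global sign. For Lipschitz responses and bounded, normalized features, nearly linear sample size suffices. In particular, $K\log K\cdot\mathrm{poly}(R/\epsilon)$ comparisons suffice in the Boltzmann-rational model with $K$ items and rewards in $[-R,R]$. With only one comparison per worker, no statistical query algorithm is polynomial in $d$ and $1/\epsilon$, even if 99% of the workers are ideal.

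## 1 Introduction

Pairwise comparisons are a main source of supervision for ranking systems and for the reward models used to fine-tune language models. They are often collected from crowdworkers of unknown quality. A requester can grade workers on questions with known answers, but such gold-standard questions are costly and may not exist.

Shejole et al. (2026) ask whether rewards and worker reliability can be learned together without them. They use the Boltzmann-rational model, in which worker $s$ prefers item $i$ to item $j$ with probability
$$\sigma\big(\beta_s(r_i-r_j)\big),\qquad \beta_s\in[-1,1],$$
where $\sigma$ is the logistic function. Their EM algorithm converges to a stationary point of the likelihood. Their analysis of its M-step assumes uniformly sampled pairs, rewards in $[-0.1,0.1]$, and on the order of $MK$ comparisons for $M$ workers and $K$ items. They leave feature-based rewards in the presence of spammers to future work.

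In this work, we give a global guarantee for linear feature-based rewards. Each worker may have a different unknown monotone response to the reward gap. Honest and adversarial workers may cancel exactly, and no question has to be asked twice. We require that questions be assigned independently from one distribution and that each worker answer two of them.

Under these assumptions, the reward can be learned up to sign, to weighted ordering error $\epsilon$, in time polynomial in the dimension, the bit length of the features and $1/\epsilon$ (Theorem 1). This needs no margin, no bound on the rewards and no initialization. For Lipschitz responses and bounded, normalized features, the sample size is nearly linear (Theorem 2). The response curve of a typical worker can then be estimated from a number of that worker's answers that does not depend on the dimension (Corollary 1).

The obstacle is the unknown sign of each worker. Multiplying a worker's two answers cancels that sign and suggests learning $\theta^*\theta^{*\top}$, where $\theta^*$ is the reward vector. However, the mean of the product is not a function of any one linear measurement of this matrix. We therefore match one of the two questions with an unlabeled question that the current matrix scores almost equally. The resulting update is nearly orthogonal to the current matrix, while its expected correlation with $\theta^*\theta^{*\top}$ is nonnegative for every worker. A regret bound then yields two sets of questions that can stand in for a gold standard.

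We also show that the second comparison is computationally necessary for statistical query algorithms, even in a Boltzmann-rational crowd that is almost entirely ideal (Theorem 3). Our results are theoretical, and we have not optimized the degrees of the polynomials, which are large.

## 2 Related Work

Crowd-BT (Chen et al., 2013) gives each worker a probability of reversing a Bradley–Terry comparison. Jin et al. (2020) give each worker a signed scale and prove linear convergence of alternating gradient descent from a starting point near the truth. Xu et al. (2026) prove asymptotic normality of the maximum likelihood estimator for fixed sets of items and positively scaled judges. Hosseini et al. (2026) train a reward function together with signed trust parameters. These works and Shejole et al. (2026) fix the form of the response. We know of no earlier polynomial-time guarantee for signed workers under arbitrary feature distributions.

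Crowd algorithms such as those of Karger et al. (2014) and Awasthi et al. (2017) send the same question to several workers. Batch regression tolerates arbitrary bad sources, but it assumes linear responses and moment bounds on the features (Das et al., 2023; Diakonikolas et al., 2025). Products of labels from one source have been used to estimate subspaces in mixed linear regression (Kong et al., 2020) and to learn classifiers up to sign (Bao et al., 2022). Aliakbarpour et al. (2024) give distribution-free sample bounds for learning a shared representation from few examples per task.

With a single type of worker, our model is a monotone single-index model. Kalai (2004) and Kalai and Sastry (2009) learn such models for Lipschitz links. The version we need as a subroutine combines Kalai's use of covariance with three other tools: multicalibration (Hébert-Johnson et al., 2018), outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004), and cutting planes (Cohen, 1997; Chen et al., 2020). We also borrow lifting from phase retrieval (Candès et al., 2013), and matching on an index and rank correlation from econometrics (Ahn and Powell, 1993; Cavanagh and Sherman, 1998). Our lower bound adapts the hidden conjunctions of Feldman (2011) and Chen et al. (2020).

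**Organization.** Section 3 states the problem. Section 4 presents the **Li**fted **Ma**tching (**LiMa**) algorithm, and Section 5 gives its guarantees. Section 6 treats one comparison per worker, and Section 7 concludes. Proofs are in the appendices.

## 3 Problem Formulation

A question is an ordered pair of items, represented by the difference $x\in\mathbb R^d$ of their features. Its reward gap is $t=\theta^*\cdot x$. The answer is $y=1$ if the first item is preferred and $y=-1$ otherwise. Workers $s$ are drawn independently from a population $\pi$, and
$$\mathbb E[y\mid x,s]=\gamma_s\,u_s(t),\qquad \gamma_s\in\{-1,1\},\qquad u_s:\mathbb R\to[-1,1]\ \text{nondecreasing}.\tag{1}$$
Each worker receives two independent questions from a distribution $D$ that does not depend on $s$. The answers are independent given the worker and the questions. All of $\theta^*,D,\pi,\gamma_s,u_s$ are unknown. We obtain unlabeled questions by discarding answers.

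Boltzmann-rational workers have response $\tanh(\beta_st/2)$. Model (1) also covers heterogeneous Thurstone workers, Crowd-BT workers, random clickers, workers who favor one position, and any mixture of these types.

**Loss.** Let $x,x'\sim D$ be independent, with gaps $t,t'$, and put
$$e_\theta=\tfrac12\big(1-\operatorname{sgn}(t-t')\operatorname{sgn}(\theta\cdot(x-x'))\big),$$
where $\operatorname{sgn}(0)=0$. For nondecreasing $v$, define
$$G(v)=\mathbb E|v(t)-v(t')|,\qquad \operatorname{err}(\theta,v)=\mathbb E\big[|v(t)-v(t')|\,e_\theta\big].$$
Both are linear under nonnegative combinations of nondecreasing functions. Set
$$a_s=G(u_s),\qquad w_s(\theta)=\operatorname{err}(\theta,u_s),\qquad \mathcal L(\theta)=\mathbb E_s\,w_s(\theta).$$
Thus $\mathcal L$ is a Kendall distance between true and estimated gaps, with each inversion weighted by how strongly workers distinguish the two gaps. Note that $w_s(\theta)+w_s(-\theta)=a_s\le1$.

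The agreement of worker $s$ with $\theta$, where $y$ is the answer to $x$, is
$$g_s(\theta)=2\,\mathbb E\big[y\operatorname{sgn}(\theta\cdot(x-x'))\mid s\big]=\gamma_s\big(a_s-2w_s(\theta)\big).\tag{2}$$
The value $g_s(\theta^*)=\gamma_sa_s$ is the signed competency that a gold standard would measure.

Negating $\theta^*$ and every $\gamma_s$, and reflecting every $u_s$, leaves the data unchanged. Our goal is therefore to find $\hat\theta$ with
$$\min\{\mathcal L(\hat\theta),\mathcal L(-\hat\theta)\}\le\epsilon.\tag{3}$$
We consider two settings.

- **General (G).** $D$ is supported on integer vectors with entries in $[-2^b,2^b]$, for a known $b\ge1$.
- **Lipschitz (L).** For known $B,R\ge1$, we have $\|x\|^2\le B$, $\mathbb E\,xx^\top\preceq I$ and $\|\theta^*\|\le R$, and every $u_s$ is 1-Lipschitz.

Replacing $t$ by an increasing affine function of $t$, and reparametrizing the $u_s$, changes neither the data nor the loss. In analyzing (L), we therefore take $\|\theta^*\|=1$ and $R$-Lipschitz responses. In (G) we set $R=1$ in all formulas. Square roots and matrix exponentials are needed only to polynomially many bits, and we ignore that rounding.

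## 4 LiMa Algorithm

LiMa runs independent trials, each consisting of a partition step and a refit step, and then selects one of the resulting candidates. Its parameters $\xi,\rho,\rho_1\in(0,1)$ are set in Appendix B.

### 4.1 Partition step

Let
$$m=\lceil2^{16}\xi^{-6}\rceil,\qquad \eta=\frac1{32Bm},\qquad T=\lceil128Bm^2\log(2d)\rceil.$$
For $w\ne0$, round $m\,w\cdot x/\|w\|$ to the nearest integer, breaking ties toward zero. Each value in $[-m^2,m^2]$ defines a *slab*, and all other points form one *overflow cell*. Call this partition $\mathcal P(w)$, and let $\mathcal P(0)$ consist of a single slab. Then $\mathcal P(-w)=\mathcal P(w)$.

**Algorithm 1 (Partition).** For $j=1,\dots,T$:

1. Set $W_j=\exp(\eta\sum_{i<j}A_i)/\operatorname{tr}\exp(\eta\sum_{i<j}A_i)$.
2. Draw a worker with data $(x,y),(x',y')$, and an unlabeled question $\tilde x'$. Set $z'=x'-\tilde x'$ and $\mathcal P_j=\mathcal P(W_jz')$.
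3. Draw $2m^4$ unlabeled questions. If $x$ shares a slab of $\mathcal P_j$ with any of them, let $\tilde x$ be the first such question and set $z=x-\tilde x$. Otherwise set $z=0$.
4. Set $A_j=\frac12yy'(zz'^\top+z'z^\top)$.

Return $\mathcal P_j$ for a uniformly random $j$.

In (L), we run this on $Q=D$. In (G), we first apply outlier removal (Lemma 6 in Appendix A) with $\kappa=\epsilon^2/4$ and failure probability $0.1$. This gives a set $\mathcal E$ and coordinates $\zeta(x)$. We run Algorithm 1 on $Q=D(\cdot\mid\mathcal E)$ in these coordinates, with $B=1$. Discarding workers with a question outside $\mathcal E$ does not change $\pi$.

### 4.2 Refit step

The subroutine Refit (Lemma 3) takes labeled examples $(x,\ell)$ and a tolerance, and returns a predictor $f$ and a vector $\theta$. We call it twice for every ordered pair $(C,C')$ of cells.

**First call.** Toss a fair coin. On heads, draw workers until $x'\in C$ and output $(x,yy')$. On tails, draw until $x'\in C'$ and output $(x,-yy')$. Then $x\sim D$ and
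$$\mathbb E[\ell\mid x]=\mathbb E_s[c_su_s(t)],\qquad c_s=\tfrac12\big(\mathbb E[u_s(t)\mid C]-\mathbb E[u_s(t)\mid C']\big).\tag{4}$$
Run Refit with tolerance $2\rho$ and keep its predictor $f_1$.

**Second call.** Draw a worker and an unlabeled $x''$. Output $x$ with the label $\frac12yy'(f_1(x')-f_1(x''))$. Now
$$\mathbb E[\ell\mid x]=\mathbb E_s\big[\tfrac12\operatorname{Cov}(u_s,f_1)\,u_s(t)\big].\tag{5}$$
Run Refit with tolerance $2\rho_1$ and add its vector to the list of candidates.

### 4.3 Selection step

By (2),
$$S(\theta):=\mathbb E_s\,g_s(\theta)^2=\mathbb E_s\,a_s^2-4\,\mathbb E_s[w_s(\theta)w_s(-\theta)].\tag{6}$$
One worker and two unlabeled questions $\tilde x,\tilde x'$ give the unbiased estimate
$$4yy'\operatorname{sgn}(\theta\cdot(x-\tilde x))\operatorname{sgn}(\theta\cdot(x'-\tilde x')).$$
We average it over fresh data and return the candidate with the largest average.

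## 5 Convergence Analysis

For a partition $\mathcal P$, define
$$V_s(\mathcal P)=\sum_{C\in\mathcal P}Q(C)\operatorname{Cov}(t,u_s(t)\mid C)\ge0,\qquad V(\mathcal P)=\mathbb E_sV_s(\mathcal P).$$
The signs $\gamma_s$ do not appear here, so adversaries cannot make $V$ small by cancellation. The key lemma says that Algorithm 1 makes it small without knowing them.

**Lemma 1 (Partition).** *Suppose that $\|x\|^2\le B$ and $\mathbb E\,xx^\top\preceq I$ under $Q$, and that $\|\theta^*\|=1$. Then Algorithm 1 returns a partition with $V(\mathcal P)\le\xi$ with probability at least $2^{-13}\xi^4$.*

Such a partition contains two cells for which the weights $c_s$ in (4) are almost all nonnegative and are not negligible. Write $\tilde u=\mathbb E_s[a_su_s]$, and write $c_\pm=\max\{\pm c,0\}$.

**Lemma 2 (Gold pair).** *Let $\lambda,\rho\in(0,1)$. Suppose that $\mathbb E_Qt^2\le1$, $\operatorname{Cov}_Q(t,\tilde u(t))\ge4\lambda$ and $V(\mathcal P)\le\lambda^3\rho^2/16$. Then some cells $C,C'$, each of $Q$-mass at least $\lambda^2/(16|\mathcal P|)$, satisfy*
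$$\mathbb E_s(c_s)_-\le\rho,\qquad \mathbb E_s[a_sc_s]\ge\lambda.$$

The labels in (4) then follow a single monotone model up to a small uniform error, which the next lemma tolerates. Put $F(\rho)=C_0R^2\rho^{1/5}$ for a large absolute constant $C_0$.

**Lemma 3 (Refit).** *Let $U=\mathbb E_s[c_s^\circ u_s]$ with $c_s^\circ\in[0,1]$, and let $\rho\le1/4$. Suppose that examples have $x\sim D$, $|\ell|\le1$ and $|\mathbb E[\ell\mid x]-U(t)|\le\rho$. In (L), suppose also that a partition with $V(\mathcal P)\le\rho^2$ is given. With probability at least $0.9$, Refit returns $f:\mathbb R^d\to[-1,1]$ and $\theta$ with*
$$\mathbb E|f(x)-U(t)|\le F(\rho),\qquad \operatorname{err}(\theta,U)\le F(\rho).$$
*In (G) it takes time $\mathrm{poly}(d,b,1/\rho)$. In (L) it uses $O((|\mathcal P|+BR^2)/\rho^2)$ examples, and time polynomial in this number and $d$.*

Finally, a nearly maximal score (6) forces one orientation on the whole crowd.

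**Lemma 4 (Selection).** *If $\mathbb E_s[w_s(\theta)w_s(-\theta)]\le\epsilon^4/128$, then $\min\{\mathcal L(\theta),\mathcal L(-\theta)\}\le\epsilon$.*

These lemmas give our main results. Let $\epsilon,\delta\in(0,1/2)$.

**Theorem 1.** *In setting (G), for every $\theta^*$ and every crowd satisfying (1), LiMa achieves (3) with probability at least $1-\delta$. It uses two comparisons per worker. The number of workers and the running time are polynomial in $d$, $b$, $1/\epsilon$ and $\log(1/\delta)$.*

**Theorem 2.** *In setting (L), the same guarantee holds with*
$$B\log(2d)\cdot\mathrm{poly}(R/\epsilon)\cdot\log(1/\delta)$$
*workers, and time polynomial in this number and $d$.*

Theorem 2 covers $K$ items with rewards in $[-R,R]$ under any known distribution on pairs. Let $p_i$ be $1/K$ plus the probability that a random endpoint of a question is item $i$. Encode the pair $(i,j)$ and the rewards by
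$$x=\tfrac12\big(e_i/\sqrt{p_i}-e_j/\sqrt{p_j}\big),\qquad \theta_i^*=2\sqrt{p_i}\,r_i.$$
Then $t=r_i-r_j$, $\|x\|^2\le K$, $\mathbb E\,xx^\top\preceq I$ and $\|\theta^*\|\le3R$. Hence $K\log K\cdot\mathrm{poly}(R/\epsilon)$ comparisons suffice, at constant confidence, for every distribution of $\beta_s\in[-1,1]$.

**Corollary 1.** *Suppose that $\mathcal L(\hat\theta)\le\epsilon$.*

*(a) (Preferences.) If $D$ is symmetric and every $u_s$ is odd, then*
$$\mathbb E_{s,x}\big[|u_s(t)|\,\mathbf 1\{t\,(\hat\theta\cdot x)\le0\}\big]\le\sqrt{2\epsilon}.$$

*(b) (Competencies.) $\mathbb E_s|g_s(\hat\theta)-g_s(\theta^*)|\le2\epsilon$.*

*(c) (Response curves.) Given $L$ further answers of worker $s$, fit a monotone $[-1,1]$-valued function of $\hat\theta\cdot x$ by least squares, allowing either direction. Averaged over workers, its expected squared error as an estimate of $\gamma_su_s(t)$ is $O(\sqrt\epsilon+L^{-1/2})$.*

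Part (c) is unaffected by the global sign. By (b), that sign can be recovered from the average agreement whenever $\mathbb E_s[\gamma_sa_s]>3\epsilon$.

**Remark 1.** Both theorems remain true if each worker, independently of the questions, is replaced with probability at most $1/(50m)$ by one who answers arbitrarily. In (L), this fraction is polynomial in $\epsilon/R$ and does not depend on $d$.

## 6 Hardness with One Comparison per Worker

If honest and adversarial workers cancel, single answers carry no information. The next theorem shows that single answers can be hard to use even when almost everyone is honest. A statistical query (SQ) algorithm (Kearns, 1998) submits functions $q(x,y)\in[-1,1]$. It receives their expectations over one answer of a random worker, up to an adversarial error $\tau$.

**Theorem 3.** *For every integer $p\ge1$ and $\alpha\in(0,1/2)$, there are $\epsilon>0$, $R\ge1$ and a Boltzmann-rational population $\pi$ with $\Pr(\beta_s=1)\ge1-\alpha$ such that the following holds for all large $d$. Let $x=(1,z)$ with $z$ uniform on $\{-1,1\}^{d-1}$. Suppose that an SQ algorithm makes $n$ queries of tolerance $\tau$ and achieves (3) with probability at least $1/2$ for every $\|\theta^*\|\le R$. Then $n/\tau^2\ge d^p$, even if the algorithm knows $D$ and $\pi$.*

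These instances lie in both (G) and (L). With two comparisons per worker, Theorem 2 solves them in polynomial time from $O_{p,\alpha}(d\log d)$ workers.

## 7 Conclusion

When questions are assigned at random and workers respond monotonically to one linear reward, two answers per worker replace a gold standard, up to a global sign, at polynomial cost. It remains open to find the optimal dependence on $\epsilon$ and to obtain nearly linear sample size in setting (G). Crowds that follow several different rewards, or that choose their own questions, are also outside our analysis.

## Appendix A: Two Standard Tools

**Lemma 5.** *For any law of $t$ and nondecreasing, square-integrable $v,v'$,*
$$\operatorname{Cov}(v(t),v'(t))\ge\tfrac14G(v)G(v').$$

*Proof.* The events $\{v>a\}$ and $\{v'>a'\}$ are nested. If their probabilities, in increasing order, are $p\le q$, then their indicators have covariance $p(1-q)\ge p(1-p)q(1-q)$. Integrate over $a,a'$, using Hoeffding's covariance identity and $G(v)=2\int\Pr(v>a)\Pr(v\le a)\,da$. ∎

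**Lemma 6 (Outlier removal).** *Let $P$ be a distribution as in (G), and let $\kappa,\delta\in(0,1/2]$. There are a known $\Lambda\ge1$ and an algorithm, with $\Lambda$ and the running time polynomial in $d,b,1/\kappa,\log(1/\delta)$, such that the following holds. With probability at least $1-\delta$, the algorithm finds from samples a set $\mathcal E$ and an affine map $\zeta:\mathbb R^d\to\mathbb R^{d+1}$ with these properties:*

1. *$P(\mathcal E)\ge1-\kappa$, and $\|\zeta\|\le1$ on $\mathcal E$.*
2. *Every affine function $h$ agrees on $\mathcal E$ with some $\omega\cdot\zeta$, where $\|\omega\|\le\Lambda\,\mathbb E_P[|h|\mid\mathcal E]$.*

*Proof.* Draw $n$ points and write $z=(1,x)$. Let
$$H=(d+1)\log\big(n(d+1)4^b\big),\qquad \Gamma=4(d+1)H/\kappa.$$
Maintain $\Sigma=\frac1n\sum zz^\top$, summed over the points not yet deleted. While some remaining point has $z^\top\Sigma^+z>\Gamma$, delete it.

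A deletion either lowers the rank or multiplies the pseudo-determinant of $n\Sigma$ by less than $1-\Gamma/n$. That pseudo-determinant is an integer in $[1,e^H]$. So at most $(d+1)(1+nH/\Gamma)$ points are deleted. This is at most $\kappa n/2$ once $n\ge4(d+1)/\kappa$.

Set
$$\mathcal E=\{x:z\in\operatorname{range}\Sigma,\ z^\top\Sigma^+z\le\Gamma\},\qquad \zeta=((\Gamma\Sigma)^+)^{1/2}z.$$
On $\mathcal E$, every affine function equals $\omega\cdot\zeta$ for some $\omega\in\operatorname{range}\Sigma$. For a unit vector $\omega$ in this range, the values $(\omega\cdot\zeta)^2$ at the remaining points are at most 1 and sum to $n/\Gamma$. So at least $n/(2\Gamma)$ sample points lie in $\mathcal E\cap\{(\omega\cdot\zeta)^2\ge1/(2\Gamma)\}$.

These sets, and $\mathcal E$ itself, are defined by at most three quadratic inequalities. They therefore belong to a fixed class of VC dimension $O(d^2)$. If $n$ is a large multiple of $\Gamma^2(d^2+\log(1/\delta))$, all empirical masses are accurate to $1/(4\Gamma)\le\kappa/2$ with probability $1-\delta$. A polynomial $n$ suffices, since $\Gamma$ is logarithmic in $n$. Both properties follow with $\Lambda=6\Gamma^{3/2}$. ∎

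We also record that, by symmetry in $x$ and $x'$,
$$\tfrac12\operatorname{err}(\theta,v)\le\mathbb E\big[(v(t)-v(t'))_+\mathbf 1\{\theta\cdot x\le\theta\cdot x'\}\big]\le\operatorname{err}(\theta,v).\tag{7}$$

## Appendix B: Convergence Analysis

### B.1 Proof of Lemma 1

*The updates have little correlation with $\theta^*\theta^{*\top}$.* Since $\eta\|A_j\|\le4\eta B\le1$, the regret bound for matrix multiplicative weights (Arora and Kale, 2016) gives
$$\sum_j\theta^{*\top}A_j\theta^*\le\sum_j\langle A_j,W_j\rangle+\eta\sum_j\langle A_j^2,W_j\rangle+\frac{\log d}{\eta}.$$
Condition on $W_j$. The vector $z'$ is a difference of independent questions. Given the partition, $z$ is either zero or a difference of independent questions from one cell. Hence $\mathbb E\,zz^\top\preceq2I$ and $\mathbb E\,z'z'^\top\preceq2I$. Since $A_j^2\preceq2B(zz^\top+z'z'^\top)$, we get $\mathbb E\langle A_j^2,W_j\rangle\le8B$.

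Matched questions share a slab, so
$$|\langle A_j,W_j\rangle|=|z\cdot W_jz'|\le\|W_jz'\|/m.$$
Also $\mathbb E\|W_jz'\|^2\le2\operatorname{tr}W_j^2\le2$. For a uniformly random $j$, it follows that
$$\mathbb E\,\theta^{*\top}A_j\theta^*\le\frac{\sqrt2}m+\frac1{4m}+\frac1{4m}<\frac2m.\tag{8}$$

*Every worker contributes nonnegatively.* Let $\mu(C)$ be the probability that a question in $C$ goes unmatched. This is $(1-Q(C))^{2m^4}$ for a slab and 1 for the overflow cell. Put
$$H_s=\sum_{C\in\mathcal P_j}Q(C)(1-\mu(C))\operatorname{Cov}(t,u_s(t)\mid C)\ge0.$$
Given $W_j,s,x',\tilde x'$, the variables $y\,\theta^*\cdot z$ and $y'$ are independent, with means $\gamma_sH_s$ and $\gamma_su_s(t')$. The signs cancel in their product. Exchanging $x'$ and $\tilde x'$ leaves $\mathcal P_j$ unchanged, so
$$\mathbb E\,\theta^{*\top}A_j\theta^*=\mathbb E[J_sH_s],\qquad J_s=\tfrac12(t'-\tilde t')\big(u_s(t')-u_s(\tilde t')\big)\ge0.\tag{9}$$

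*Both factors control $V_s=V_s(\mathcal P_j)$.* The overflow cell has mass at most $m^{-2}$. Since $q(1-q)^n\le1/(en)$, we have $\sum_CQ(C)\mu(C)\le2/m^2$. Also $\operatorname{Cov}(t,u_s\mid C)^2\le\operatorname{Var}(t\mid C)$. Cauchy–Schwarz gives
$$H_s\ge V_s-\sqrt2/m\ge V_s-\xi/2.$$

Let $\kappa=(\xi/8)^2$, and choose quantiles $q_-\le q_+$ with
$$Q(t<q_-)\le\kappa\le Q(t\le q_-),\qquad Q(t>q_+)\le\kappa\le Q(t\ge q_+).$$
Draw a cell according to its mass, and then two independent gaps $t_1,t_2$ from it. One of them leaves $[q_-,q_+]$ with probability at most $4\kappa$, and $\mathbb E(t_1-t_2)^2\le2$. Therefore
$$V_s=\tfrac12\mathbb E\big[(t_1-t_2)(u_s(t_1)-u_s(t_2))\big]\le\tfrac12(q_+-q_-)\big(u_s(q_+)-u_s(q_-)\big)+\sqrt{8\kappa}.$$
The event $\mathcal G=\{t'\ge q_+,\ \tilde t'\le q_-\}$ has probability at least $\kappa^2$. On it, $J_s\ge V_s-\xi/2$ for every $s$.

The worker $s$ is independent of $\mathcal P_j$ and $\mathcal G$. By (8), (9) and Jensen's inequality,
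$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(V(\mathcal P_j)-\xi/2)_+^2\big]\le2/m.$$
Thus $\Pr(\mathcal G,\ V>\xi)\le8/(m\xi^2)\le\kappa^2/2$. Hence $\Pr(V\le\xi)\ge\kappa^2/2=2^{-13}\xi^4$. ∎

### B.2 Proof of Lemma 2

Write $t_C=\mathbb E[t\mid C]$, $V_s(C)=\operatorname{Cov}(t,u_s\mid C)$ and $V(C)=\mathbb E_sV_s(C)$. For a pair of cells, put $\Delta=t_C-t_{C'}$ and $\nu=\mathbb E_s[a_sc_s]\in[-1,1]$.

Suppose that $\Delta>0$, and let $q=(t_C+t_{C'})/2$. For every $t$,
$$(t-t_C)(u_s(t)-u_s(t_C))\ge\tfrac\Delta2\,(u_s(q)-u_s(t)).$$
For $t\le q$ this follows by comparing the two factors. For $t>q$ the left side is nonnegative and the right side is not positive. Average over $C$ and add the mirror inequality for $C'$. This gives $V_s(C)+V_s(C')\ge-\Delta c_s$, and hence
$$\Delta\,\mathbb E_s(c_s)_-\le V(C)+V(C').\tag{10}$$

Now draw $C,C'$ independently according to their masses. Then $\mathbb E\Delta^2\le2$. The law of total covariance and $a_s\le1$ give
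$$\mathbb E[\Delta\nu]\ge4\lambda-V(\mathcal P)\ge3.5\lambda.$$
Pairs with $|\Delta|<\lambda$ contribute at most $\lambda$, and pairs with $|\nu|<\lambda$ contribute at most $\sqrt2\lambda$. So pairs with $\Delta\nu>0$ and $|\Delta|,|\nu|\ge\lambda$ contribute at least $\lambda$. By Cauchy–Schwarz, they have probability at least $\lambda^2/2$.

By Markov's inequality, $V(C)+V(C')>\lambda\rho$ has probability at most $\lambda^2/8$. One of the two cells has mass below $\lambda^2/(16|\mathcal P|)$ with probability at most $\lambda^2/8$. So some pair from the previous paragraph avoids both events. Order it so that $\Delta>0$, and apply (10). ∎

### B.3 Proof of Lemma 4

Let $\Pi=\mathbb E_s[w_s(\theta)w_s(-\theta)]$, and suppose that both losses exceed $\epsilon$. Workers with $w_s(-\theta)>\epsilon/2$ have mass more than $\epsilon/2$. Among them is a worker $s$ with $a_s>\epsilon/2$ and $w_s(\theta)\le4\Pi/\epsilon^2$. Likewise, there is a worker $s'$ with $a_{s'}>\epsilon/2$ and $w_{s'}(-\theta)\le4\Pi/\epsilon^2$. By Lemma 5 and $e_\theta+e_{-\theta}=1$,
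$$\frac{\epsilon^2}8<2\operatorname{Cov}(u_s,u_{s'})=\mathbb E\big[|u_s(t)-u_s(t')|\,|u_{s'}(t)-u_{s'}(t')|\big]\le2w_s(\theta)+2w_{s'}(-\theta)\le\frac{16\Pi}{\epsilon^2}.$$
Thus $\Pi>\epsilon^4/128$. ∎

### B.4 Proof of Theorems 1 and 2

If $\mathbb E_sa_s\le2\epsilon$, every vector satisfies (3). So assume otherwise. Then $G(\tilde u)=\mathbb E_sa_s^2\ge4\epsilon^2$.

*Parameters.* In (L), $\mathbb E|t-t'|\ge G(\tilde u)/R$. Lemma 5 gives $\operatorname{Cov}(t,\tilde u)\ge4\lambda$ with $\lambda=\epsilon^4/R$.

In (G), suppose that outlier removal succeeds. Conditioning on $\mathcal E$ lowers $G(\tilde u)$ by at most $4\kappa=\epsilon^2$. In particular, $t$ is not constant under $Q$. Apply Lemma 6 to $t-\mathbb E_Qt$ and rescale. We may then assume that $t=\omega\cdot\zeta$ on $\mathcal E$, with $\|\omega\|=1$ and $\mathbb E_Q|t-t'|\ge1/\Lambda$. Lemma 5 gives $\operatorname{Cov}_Q(t,\tilde u)\ge4\lambda$ with $\lambda=\epsilon^2/(8\Lambda)$.

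In both settings, put
$$\rho_1=F(2\rho),\qquad \rho_2=F(2\rho_1),\qquad \xi=\lambda^3\rho^2/16.$$
Choose $\rho$, polynomially small in $\lambda\epsilon/R$, so that $\rho_2\le\lambda\epsilon^4/2048$.

*One trial.* By Lemma 1, with probability $\Omega(\xi^4)$ the partition has $V\le\xi$. Consider the pair given by Lemma 2. Its cells have inverse-polynomial mass, so the rejection sampling succeeds within a polynomial budget with high probability. Every call, on any pair, is abandoned if it exceeds its budget.

The mean label (4) is uniformly within $\rho$ of $U_1=\mathbb E_s[(c_s)_+u_s]$, and $G(U_1)=\mathbb E_s[(c_s)_+a_s]\ge\lambda$. By Lemma 3, $\mathbb E|f_1-U_1|\le\rho_1$ with probability $0.9$.

Each weight in (5) is then within $\rho_1$ of
$$c_s^\circ=\tfrac12\operatorname{Cov}(u_s,U_1)\in[\lambda a_s/8,\,1],$$
where the lower bound is Lemma 5. With probability $0.9$, the second call therefore returns $\theta$ with $\mathbb E_s[c_s^\circ w_s(\theta)]\le\rho_2$. For this candidate,
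$$\mathbb E_s[w_s(\theta)w_s(-\theta)]\le\mathbb E_s[a_sw_s(\theta)]\le8\rho_2/\lambda\le\epsilon^4/256.$$

*Selection.* After $O(\xi^{-4}\log(1/\delta))$ trials, such a candidate exists with probability $1-\delta/2$. By Hoeffding's inequality, we can estimate all scores to within $\epsilon^4/256$ with probability $1-\delta/2$. By (6), even accuracy $\epsilon^4/128$ ensures that the selected candidate meets the hypothesis of Lemma 4. This proves (3).

*Cost.* In (G), $\Lambda$ and all the other parameters are polynomial in $d,b,1/\epsilon$. In (L), the quantities $1/\xi$, $1/\rho$, $m$ and $|\mathcal P|$ are polynomial in $R/\epsilon$ alone. There $B$ and $d$ enter the sample size only through $T$ and Lemma 3, which gives the stated bound. ∎

*Proof of Remark 1.* Let $\alpha\le1/(50m)$ be the replacement probability. The first inequality in (8) holds for arbitrary answers. The two sides of (9) now differ by at most
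$$2\alpha\,\mathbb E\big[|\theta^*\cdot z|\,|\theta^*\cdot z'|\big]\le4\alpha,$$
so still $\mathbb E[J_sH_s]\le2/m$. Mean labels move by at most $2\alpha\le\rho$, and mean scores by at most $8\alpha\le\epsilon^4/256$. The tolerances above leave room for both changes. ∎

### B.5 Proof of Corollary 1

(a) Let $Z=\{t>0,\ \hat\theta\cdot x\le0\}$ and $\mu=\mathbb E_{s,x}[u_s(t)\mathbf 1_Z]\le D(Z)$. Restricting the middle term of (7) to $x\in Z$ and $-x'\in Z$ gives $\epsilon\ge2\mu D(Z)\ge2\mu^2$. The quantity in (a) equals $2\mu$.

(b) This follows from (2).

(c) Fix $s$ and a level $v\in[-1,1]$. Let
$$q_v=\Pr\big(u_s(t)>v\ge u_s(t'),\ \hat\theta\cdot x\le\hat\theta\cdot x'\big).$$
For every threshold $c$,
$$\Pr(u_s>v,\ \hat\theta\cdot x\le c)\,\Pr(u_s\le v,\ \hat\theta\cdot x\ge c)\le q_v.$$
Take the threshold at which the first factor crosses $\sqrt{q_v}$, and assign any atom there to the better side. This gives an upper half-line in $\hat\theta\cdot x$ that differs from $\{u_s>v\}$ on mass at most $3\sqrt{q_v}$.

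By (7), $\int_{-1}^1q_v\,dv\le w_s(\hat\theta)$. Integrating the indicators of the half-lines over $v$, and subtracting 1, gives a nondecreasing function of $\hat\theta\cdot x$ within $3\sqrt{2w_s(\hat\theta)}$ of $u_s(t)$ in $L^1$. The average squared approximation error is therefore $O(\sqrt\epsilon)$. Bounded monotone functions of one variable have Rademacher complexity $O(L^{-1/2})$, which bounds the excess risk of least squares. ∎

## Appendix C: Details of the Refit Step

This appendix proves Lemma 3.

### C.1 Setting (L)

Since $U$ is $R$-Lipschitz,
$$\sum_CD(C)\operatorname{Var}(U\mid C)\le R\,V(\mathcal P)\le R\rho^2.$$
Let $f$ be the average label in each cell, computed from $O(|\mathcal P|/\rho^2)$ examples, and zero on cells with no example. With probability $0.95$, it is within $\rho$ of the true cell means in $L^1$. Then $\mathbb E|f-U|\le3R\rho$.

Put $h=\rho^{1/5}$, and consider the convex function
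$$\mathcal H(\theta)=\mathbb E\big[(h-R\,\theta\cdot(x-x'))_+\,\mathbf 1\{f(x)-f(x')\ge2h\}\big].$$
At $\theta^*$, the integrand vanishes unless $f(x)-f(x')\ge2h$ and $U(t)-U(t')<h$. That event has probability at most $6R\rho/h=6Rh^4$. By Cauchy–Schwarz, $\mathcal H(\theta^*)=O(R^{3/2}h^2)$.

Run projected stochastic subgradient descent on the unit ball with $O(BR^2/h^4)$ unlabeled pairs. With probability $0.95$, it finds $\theta$ with $\mathcal H(\theta)\le\mathcal H(\theta^*)+h^2$. The event $\{f(x)-f(x')\ge2h,\ \theta\cdot x\le\theta\cdot x'\}$ has probability at most $\mathcal H(\theta)/h$. By (7),
$$\operatorname{err}(\theta,U)\le2\big(6R\rho+2h+2\mathcal H(\theta)/h\big)=O(R^2\rho^{1/5}).\qquad∎$$

### C.2 Setting (G)

Increasing $\rho$ by at most a factor of two, assume that $1/\rho$ is an integer. Let $\psi(x)=\mathbb E[\ell\mid x]$, $J=2/\rho$, and $v_k=-1+k\rho$ for $0\le k\le J$. Maintain a predictor $p$ with values in $[-1,1]$, initially zero. Let $Z_k$ be the set on which $p$ rounds to $v_k$.

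Call a set *heavy* if an estimate of its mass, accurate to $\rho^3$, is at least $2\rho^3$. Heavy sets have mass at least $\rho^3$, and other sets have mass at most $3\rho^3$. For now, assume that all estimates and all calls to Lemma 6 succeed.

**Auditing a heavy set $Z\subseteq Z_k$.** Apply Lemma 6 to $D(\cdot\mid Z)$ with $\kappa=\rho$, and put $Z'=Z\cap\mathcal E$. Let $\tau=\rho^4/(6\Lambda(d+1))$. For each coordinate $i$, estimate $\mathbb E[\mathbf 1_{Z'}\zeta_i(\psi-p)]$ to within $\tau$.

If an estimate exceeds $2\tau$ in absolute value, add $\pm\tau\mathbf 1_{Z'}\zeta_i$ to $p$ with the matching sign, clip to $[-1,1]$, and restart from Stage 1 below. This lowers $\mathbb E(\psi-p)^2$ by at least $\tau^2$. So there are at most $\tau^{-2}$ restarts.

Otherwise the audit *passes*, and returns the mean $\hat x$ of $n$ fresh questions from $D(\cdot\mid Z')$. We claim that, for polynomial $n$,
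$$\mathbb E\big[|U(t)-v_k|\mid Z'\big]\le27\rho,\qquad |U(\theta^*\cdot\hat x)-v_k|\le15\rho.\tag{11}$$

To prove this, take all expectations conditionally on $Z'$, which has mass at least $\rho^3/2$. Lemma 6 and the choice of $\tau$ give $|\mathbb E[h(\psi-p)]|\le\rho\,\mathbb E|h|$ for every affine $h$. Consequently,
$$|\mathbb E[h\,(U(t)-v_k)]|\le3\rho\,\mathbb E|h|.\tag{12}$$
Let $\bar t=\mathbb Et$, $A=\mathbb E|t-\bar t|$, $\hat t=\theta^*\cdot\hat x$ and $Y=U(t)-U(\hat t)$. By Lemma 6, $|t-\bar t|\le\Lambda A$ on $Z'$. So Hoeffding's inequality gives $|\hat t-\bar t|\le A/8$, except with probability $2e^{-n/(128\Lambda^2)}$.

Both $\mathbb E(t-\hat t)_+$ and $\mathbb E(t-\hat t)_-$ are then at least $3A/8$. Functions of $t$ that are monotone in the same direction have nonnegative covariance, so
$$\mathbb E[(t-\hat t)Y]=\mathbb E[(t-\hat t)_+Y_+]+\mathbb E[(t-\hat t)_-Y_-]\ge\tfrac38A\,\mathbb E|Y|.$$
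By (12) with $h=t-\bar t$, the left side is at most $3\rho A+\frac18A\,\mathbb E|Y|$. Hence $\mathbb E|Y|\le12\rho$. This also holds if $A=0$, since then $Y=0$. Combining it with (12) for $h=1$ proves (11).

**Stage 1.** Audit every heavy $Z_k$. If all audits pass, then (11) and the bounds on discarded mass give
$$\sum_k\mathbb E\big[\mathbf 1_{Z_k}|U(t)-v_k|\big]=O(\rho).\tag{13}$$

**Stage 2.** Search for $(\theta,q_1,\dots,q_J)$ by the ellipsoid method. Given a proposal, examine the sets
$$Z_k\cap\{\theta\cdot x\le q_j\}\quad(k\ge j+16),\qquad Z_k\cap\{\theta\cdot x\ge q_j\}\quad(k\le j-16).$$
If one is heavy, audit it. If the audit passes, the mean $\hat x$ lies in the halfspace defining that set. In the first case, (11) gives $U(\theta^*\cdot\hat x)>v_j$, and we return the violated constraint $\theta\cdot\hat x>q_j$. In the second case $U(\theta^*\cdot\hat x)<v_j$, and we return $\theta\cdot\hat x<q_j$.

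The possible means form a finite set, and $U$ is nondecreasing. So there are thresholds $q_j^*$ such that $(\theta^*,q^*)$ strictly satisfies every constraint that could be returned. After multiplication by $n$, these constraints are homogeneous, with integer coefficients of size at most $n2^b$.

For a feasible system of strict linear inequalities, the ellipsoid method can receive violated constraints for only polynomially many rounds, in the dimension and the bit length of the coefficients (Grötschel et al., 1988). So in polynomial time we either restart or reach a proposal with no heavy set.

For that proposal, return $\theta$ and
$$f(x)=-1+\rho\,\#\{j:q_j<\theta\cdot x\}.$$
The examined sets have total mass at most $3\rho^3J(J+1)=O(\rho)$. Outside them, $|f-v_k|\le16\rho$ on $Z_k$. With (13), this gives $\mathbb E|f-U|=O(\rho)$. Since $f$ is nondecreasing in $\theta\cdot x$, (7) gives $\operatorname{err}(\theta,U)\le4\,\mathbb E|f-U|=O(\rho)$.

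Finally, run each randomized operation on fresh samples with failure probability $e^{-N}$, where $N=C_1db/\rho$. There are at most $N^{O(1)}$ such operations, so for a large constant $C_1$ they all succeed with probability $0.9$. The predictor $p$ is evaluated in polynomial time by replaying its updates. ∎

## Appendix D: Proof of Theorem 3

*The instance.* Fix a large integer $k>p$. Choose $R_0\ge2$ with $1-\tanh(R_0/2)\le2^{-k}$. For a hidden set $S$ of $k$ coordinates, let
$$t=R_0\Big(k-1-\sum_{i\in S}z_i\Big).$$
Then $\|\theta^*\|\le R:=kR_0$. We have $t=-R_0$ when $z_i=1$ for all $i\in S$, and $t\ge R_0$ otherwise. So every nonconstant Fourier coefficient of the ideal response $\tanh(t/2)$ has size at most $3\cdot2^{-k}$. Also, ideal workers have $a_s\ge2^{-k}$.

A worker with $\beta=2c/(R_0k)$, where $c\in(0,1]$, has response $\tanh\big(c(k-1-\sum_{i\in S}z_i)/k\big)$. Its Fourier coefficient on an $r$-subset of $S$ depends only on $r$. Call it $\varphi_r(c)$. Writing each finite difference as an averaged derivative and using the law of large numbers gives
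$$(-k)^r\varphi_r(c)\longrightarrow c^r\tanh^{(r)}(c)\qquad(k\to\infty).$$
For $r=1,\dots,p$, these limit functions are linearly independent, because their poles at $\mathrm i\pi/2$ have different orders. Choose $c_1,\dots,c_p\in(0,1]$ at which their evaluation matrix is invertible.

For large $k$, we can then find real weights $\nu_l$ such that $\sum_l\nu_l\varphi_r(c_l)$ cancels the degree-$r$ coefficient of $(1-\alpha)\tanh(t/2)$ for every $1\le r\le p$. They satisfy $\sum_l|\nu_l|=O_p(k^p2^{-k})\le\alpha$. Fix such a $k$.

Let $\pi$ put mass $1-\alpha$ at $\beta=1$, mass $|\nu_l|$ at $\beta=\operatorname{sgn}(\nu_l)\,2c_l/(R_0k)$, and the remaining mass at $\beta=0$. The pooled response $\psi_S(z)=\mathbb E[y\mid z]$ has no Fourier coefficients of degrees $1,\dots,p$. Its mean $\psi_0$ does not depend on $S$.

*Queries do not reveal $S$.* Choose $S$ uniformly, and consider the run in which every query is answered as if $\mathbb E[y\mid z]=\psi_0$. This run is independent of $S$. Write a query as $q_0(z)+yq_1(z)$, with $|q_1|\le1$. By Cauchy–Schwarz and Parseval's identity, the squared error of its answer is at most
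$$\sum_{T\subseteq S,\ |T|>p}\hat q_1(T)^2.$$
The mean of this sum over $S$ is at most $(k/(d-1))^{p+1}$. If $n/\tau^2<d^p$ and $d$ is large, Markov's inequality shows that all answers are within tolerance with probability at least $0.9$.

*An output independent of $S$ fails.* Let $\theta$ be the output of that run, and put $h(z)=\mathbb E_{x'}\operatorname{sgn}(\theta\cdot(x-x'))$. This function has mean zero and is bounded by 1. For an ideal worker, $g_s(\theta)=2\,\mathbb E[\tanh(t/2)h(z)]$. The same Fourier bound gives $\mathbb E_S\,g_s(\theta)^2\le4k/(d-1)$.

For large $d$, we thus have $|g_s(\theta)|\le2^{-k}/4$ with probability at least $0.9$. By (2), both $\mathcal L(\theta)$ and $\mathcal L(-\theta)$ are then at least
$$(1-\alpha)\cdot\tfrac38\cdot2^{-k}>2^{-k-3}.$$
Take $\epsilon=2^{-k-3}$. Against an oracle that gives the above answers whenever they are within tolerance, the algorithm succeeds with probability at most $0.2$ on average over $S$. This contradicts the assumed success probability. ∎
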